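# A Short Proof of the Convergence Rate in Semi-nonparametric Varying Coefficient Models

Claude

*Autonomous unpublished manuscript*

*Abstract:* Li, Yu, Wang, Marron and Zhu state that the kernel machine estimator in their varying coefficient model has squared error $O_p\{d(\lambda)/(nm)+n^{-1}+\lambda\}$. This paper derives that rate from the normal equation, one variance calculation, and one sampling inequality that is proved in full. No entropy bound, chaining, operator inversion or cited concentration theorem is needed. The growth conditions of the original statement must be changed, because the statement as printed is false. Counterexamples show that neither replacement condition can be omitted, and that the logarithm in the condition on the number of common locations is necessary. When each subject has its own locations and the errors are correlated, the original hypotheses suffice.

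*Key words and phrases:* Effective dimension; Functional response; Kernel ridge regression; Reproducing kernel Hilbert space.

## 1. Introduction

In imaging genetics, a curve $y_i$ measured on subject $i$ is related to genetic markers $\mathbf x_i$ and clinical covariates $\mathbf z_i\in\mathbb R^p$. Li, Yu, Wang, Marron and Zhu (henceforth Li et al.) study the semi-nonparametric varying coefficient model

$$
y_i(s)=\mu_0(\mathbf x_i,\mathbf z_i,s)+\epsilon_i(s),\qquad \mu_0(\mathbf x,\mathbf z,s)=h(\mathbf x,s)+\mathbf z^T\boldsymbol\gamma(s), \tag{1.1}
$$

with $n$ subjects observed at the same $m$ random locations. Their main result is their Theorem 2. It asserts that the penalized least squares estimator satisfies

$$
\|\widehat\mu-\mu_0\|_{\widetilde{\mathcal H}}^2=O_p\Big(\frac{d(\lambda)}{nm}+\frac1n+\lambda\Big), \tag{1.2}
$$

where $\lambda$ is the penalty parameter and $d(\lambda)$ is the effective dimension. Besides boundedness and moment assumptions, its hypotheses are

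$$
d(\lambda)\to\infty,\qquad d(\lambda)=o(nm),\qquad d(\lambda)\,J\sqrt{\log\log(nmJ)}=o(\sqrt{nm}), \tag{1.3}
$$

where $J=J(\mathcal Q,1)$ is defined through covering numbers.

This statement cannot be proved as printed. The conditions (1.3) involve the sample sizes only through $nm$, but additional subjects reveal nothing between the $m$ common locations. Cai and Yuan (2011) identified this obstruction for mean functions, and Example 2 below turns it into a counterexample. I therefore prove (1.2), for the same estimator and in the same norm, under corrected growth conditions.

Li et al. use empirical process techniques in the manner of Shang and Cheng (2013). The closest other result is Theorem 4.2 of Reimherr, Sriperumbudur and Kang (2019), which rests on the operator form of the estimator. It covers linear covariate effects, subject-specific locations and polynomial eigenvalue decay, and it requires $d(\lambda)^{2+\delta}=o(nm)$ for some $\delta>0$. Mourtada and Rosasco (2022) give an elementary analysis of ridge regression with $N$ independent observations, effective for $\lambda\gtrsim1/N$. It does not cover the dependent observations in (1.1).

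The tools used here have earlier sources. Deriving least squares bounds from a sampling inequality is standard (Cohen, Davenport and Leviatan, 2013), as is applying such an inequality one coordinate at a time (Dai and Temlyakov, 2021). Lemma 1 is a bound of intrinsic dimension type (Hsu, Kakade and Zhang, 2011; Tropp, 2015). The exchangeable pair and the trace inequality in its proof come from Mackey et al. (2014), whose method was adapted to intrinsic dimension by Martinez-Taboada and Ramdas (2026). I replace the differential inequality in that method by one scalar inequality.

The contributions are as follows. (i) A short, self-contained proof gives (1.2) with explicit constants, for both common and subject-specific locations. (ii) The entropy condition and the lower bound on the design density are removed. (iii) Three counterexamples show why (1.3) must be replaced.

## 2. Estimation Procedure

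Write $w=(\mathbf x,\mathbf z)$, and let $w_1,\dots,w_n$ be independent with law $P_w$. Subject $i$ is observed at $s_{i1},\dots,s_{im}$. These locations are independent of the covariates and follow one of two designs.

- In the *common design*, which is that of Li et al., $s_{ij}=s_j$ with $s_1,\dots,s_m$ independent of law $P_s$.
- In the *independent design*, all $nm$ locations are independent with law $P_s$.

Given kernels $K_x$ and $K_s$, put $K_w(w,\tilde w)=\mathbf z^T\tilde{\mathbf z}+K_x(\mathbf x,\tilde{\mathbf x})$. Let $\mathcal H_w$, $\mathcal H_s$ and $\mathcal H$ be the reproducing kernel Hilbert spaces (RKHSs) of $K_w$, $K_s$ and $K_wK_s$. As in the theory of Li et al., the subsidiary tuning parameters equal one and $\mu_0\in\mathcal H$. With $u_{ij}=(w_i,s_{ij})$, the estimator is

$$
\widehat\mu=\arg\min_{\mu\in\mathcal H}\Big[\frac1{nm}\sum_{i,j}\{y_i(s_{ij})-\mu(u_{ij})\}^2+\lambda\|\mu\|_{\mathcal H}^2\Big]. \tag{2.1}
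$$

## 3. Norms and Expansions

With $\mathcal L_2=L_2(P_w\otimes P_s)$, define

$$
\|f\|_{\widetilde{\mathcal H}}^2=\|f\|_{\mathcal L_2}^2+\lambda\|f\|_{\mathcal H}^2,\qquad \|f\|_{nm}^2=\frac1{nm}\sum_{i,j}f(u_{ij})^2 .
$$

Suppose that the kernels have finite or countable pointwise expansions with positive weights,

$$
K_w(w,\tilde w)=\sum_k\tau_k^{(w)}\varphi_k^{(w)}(w)\varphi_k^{(w)}(\tilde w),\qquad
K_s(s,\tilde s)=\sum_l\tau_l^{(s)}\varphi_l^{(s)}(s)\varphi_l^{(s)}(\tilde s).
$$

Put $\tau_{kl}=\tau_k^{(w)}\tau_l^{(s)}$ and $\varphi_{kl}(w,s)=\varphi_k^{(w)}(w)\varphi_l^{(s)}(s)$. Then $\mathcal H$ consists of the functions $f=\sum f_{kl}\varphi_{kl}$ with $\sum f_{kl}^2/\tau_{kl}<\infty$. The least value of this last sum is $\|f\|_{\mathcal H}^2$, and $f_{kl}$ always denotes the coefficients attaining it. The spaces $\mathcal H_w$ and $\mathcal H_s$ have the same description.

With $b_{kl}=\tau_{kl}/(\tau_{kl}+\lambda)$, the joint and marginal effective dimensions are

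$$
d=d(\lambda)=\sum_{k,l}b_{kl},\qquad d_w=\sum_k\frac{\tau_k^{(w)}}{\tau_k^{(w)}+\lambda},\qquad d_s=\sum_l\frac{\tau_l^{(s)}}{\tau_l^{(s)}+\lambda}.
$$

## 4. Theoretical Properties

**Assumption 1.** *The functions $\varphi_k^{(w)}$ and $\varphi_l^{(s)}$ are bounded in absolute value by $C_\varphi\ge1$, and $K_w(w,w)$ and $K_s(s,s)$ are bounded by $\kappa\ge1$. The $\varphi_l^{(s)}$ are orthonormal in $L_2(P_s)$. For some $c\in(0,1]$, all finite sums satisfy $E\{\sum_ka_k\varphi_k^{(w)}(w)\}^2\ge c\sum_ka_k^2$.*

**Assumption 2.** *Given the covariates and locations, the errors $\epsilon_{ij}=\epsilon_i(s_{ij})$ are centered, are independent across subjects, and have variance at most $\sigma^2$. For $j\ne j'$, the covariance of $\epsilon_{ij}$ and $\epsilon_{ij'}$ is $r(s_{ij},s_{ij'})$, where $r$ is a covariance function. Moreover,*

$$
R:=\sum_{k,l}r_{kl}<\infty,\qquad r_{kl}=E\{\varphi_{kl}(w,s)\,r(s,s')\,\varphi_{kl}(w,s')\}\ge0,
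$$

*where $(w,s,s')$ has law $P_w\otimes P_s\otimes P_s$.*

These are the standing assumptions of Li et al., with their variance bound read as uniform in $s$ and their integrals taken with respect to $P_s$.

The constant $c$ adds some flexibility. Li et al. merge $z_k$ with the $k$th eigenfunction $\varphi_k^{(x)}$ of $K_x$ and treat the result as an orthonormal eigensystem, which is the case $c=1$. That expansion need not be valid, so Assumption 1 also admits the unmerged list $z_1,\dots,z_p,\varphi_1^{(x)},\varphi_2^{(x)},\dots$. This list has some $c>0$ whenever no nonzero $\mathbf a$ puts $\mathbf a^T\mathbf z$ in the closed span of the $\varphi_k^{(x)}$. The two lists give values of $d(\lambda)$ within a factor of two of each other.

The first result is the Cauchy–Schwarz bound behind Proposition 1 of Li et al. Put $C_0=C_\varphi^4/c$.

**Proposition 1.** *Under Assumption 1, every $f\in\mathcal H$ and every bounded array $(a_{kl})$ satisfy*

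$$
\Big(\sum_{k,l}f_{kl}a_{kl}\Big)^2\le c^{-1}\|f\|_{\widetilde{\mathcal H}}^2\sum_{k,l}b_{kl}a_{kl}^2. \tag{4.1}
$$

*In particular, $\|f\|_{\sup}^2\le C_0d\,\|f\|_{\widetilde{\mathcal H}}^2$. The corresponding bounds hold on $\mathcal H_w$ and $\mathcal H_s$, with $d_w$ and $d_s$ in place of $d$.*

The second result turns a supremum bound into a sampling inequality. Define

$$
\psi(N,D)=\min\Big\{\frac{4D^2}{N},\ \frac{D}{4\sinh\{N/(64D)\}}\Big\}.
$$

This tends to zero whenever $D\log(2+D)=o(N)$.

**Lemma 1.** *Let $\mathcal G$ be a separable RKHS with a bounded measurable kernel, and let $t_1,\dots,t_N$ be independent points, not necessarily identically distributed. Write $P_Nf^2=N^{-1}\sum_if(t_i)^2$ and $Pf^2=E\,P_Nf^2$. Suppose that $\|f\|_{\sup}^2\le D(Pf^2+\lambda\|f\|_{\mathcal G}^2)$ on $\mathcal G$. Then, with probability at least $1-\psi(N,D)$,*

$$
Pf^2\le2P_Nf^2+\lambda\|f\|_{\mathcal G}^2\quad\text{for all }f\in\mathcal G. \tag{4.2}
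$$

**Theorem 1.** *Suppose that Assumptions 1 and 2 hold, that*

$$
d_w\log(2+d_w)=o(n), \tag{4.3}
$$

*and that*

$$
\begin{cases}d_s\log(2+d_s)=o(m)&\text{in the common design,}\\ d\log(2+d)=o(nm)&\text{in the independent design.}\end{cases} \tag{4.4}
$$

*Then $\|\widehat\mu-\mu_0\|_{\widetilde{\mathcal H}}^2=O_p\{d(\lambda)/(nm)+n^{-1}+\lambda\}$.*

*More precisely, under Assumptions 1 and 2 alone, for all $n$, $m$ and $\lambda>0$ there is an event $\mathcal E$ such that*

$$
E\big(\|\widehat\mu-\mu_0\|_{\widetilde{\mathcal H}}^2\,1_{\mathcal E}\big)\le32\kappa^2\Big(\frac{C_0\sigma^2d}{nm}+\frac R{cn}+\lambda\|\mu_0\|_{\mathcal H}^2\Big). \tag{4.5}
$$

*In the common design, $\Pr(\mathcal E^c)\le\psi(n,C_0d_w)+\psi(m,C_0d_s)$. In the independent design, the second term is replaced by $\psi(nm,2\kappa C_0d)$.*

A comparison with (1.3) requires the meaning of $J$. Li et al. define it in their supplement. I have not seen that definition, and I take the standard one from Zhao, Cheng and Liu (2016):

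$$
J=\int_0^1\sqrt{\log\mathcal N(\mathcal Q,\|\cdot\|_{\sup},t)}\,dt,\qquad \mathcal Q=\{f:\|f\|_{\sup}\le1,\ \|f\|_{\mathcal H}^2\le C/(d\lambda)\},
$$

where $\mathcal N$ is the covering number and $C$ is a constant. Since $d\lambda\le\sum\tau_{kl}$, the class $\mathcal Q$ contains a fixed ball, so $J$ is bounded away from zero. Theorem 1 does not involve $J$. Examples 2 and 3 use only that $J$ is finite and determined by $\lambda$.

In the common design, $d_w$ and $d_s$ are both $O(d)$. Hence (4.3) and (4.4) hold if $d\log(2+d)=o\{\min(n,m)\}$. For $m\asymp n$, this is the last condition in (1.3) with a logarithm in place of the entropy factor.

In the independent design, no additional growth condition is needed in the following case.

**Corollary 1.** *Consider the independent design under Assumptions 1 and 2, with $n\to\infty$. Suppose that $R>0$ or that $K_x$ has finite rank. Then (1.2) holds whenever $d^2=o(nm)$, and in particular under (1.3).*

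The corollary uses only the first bound in $\psi$, which is Chebyshev's inequality.

**Example 1.** Let $K_x$ have finite rank and $\tau_l^{(s)}\asymp l^{-2\alpha}$ with $\alpha>1/2$, so that $d\asymp d_s\asymp\lambda^{-1/(2\alpha)}$. In the independent design, $\lambda=(nm)^{-2\alpha/(2\alpha+1)}$ gives the rate $(nm)^{-2\alpha/(2\alpha+1)}+n^{-1}$. In the common design, $\lambda=n^{-1}$ gives the rate $n^{-1}$ once $m/(n^{1/(2\alpha)}\log n)\to\infty$.

In the next three examples the locations are uniform, Assumptions 1 and 2 and conditions (1.3) hold, and (1.2) fails. They are verified in Section S3.

**Example 2 (condition (4.4) cannot be omitted).** In the common design, take $K_s(s,t)=\min(s,t)$ and $\mu_0=zs^2$. For a suitable sequence $(n,m,\lambda)$, the rate in (1.2) is $m^{-6}$, while the squared error is always at least $(m+1)^{-4}/180$.

**Example 3 (its logarithm is necessary).** In the common design, there are a fixed kernel and a fixed $\mu_0$ for which (1.2) fails although (4.3) holds and $m\asymp d_s\log d_s$.

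**Example 4 (condition (4.3) cannot be omitted).** In either design, there is a model with $R=0$ and $K_x$ of infinite rank in which (4.4) holds and $\widehat\mu$ is inconsistent.

## 5. Discussion

The variance of the noise term is governed by the $nm$ observations. The comparison of empirical and population norms is governed by the number of distinct values in each coordinate. Treating the two separately gives the short proof and shows what is missing from (1.3).

I do not claim that the logarithm in (4.3) is necessary. The Bahadur representation and the limit theorems of Li et al. are not treated here.

## Supplementary Material

Sections S1 and S2 contain the entire proof of Theorem 1. Section S3 concerns only the counterexamples.

### S1. Auxiliary Properties

**Proof of Proposition 1.** Assumption 1 gives $\sum\tau_{kl}\le\kappa^2/c$, so the series for $f$ converges absolutely and uniformly. It also gives

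$$
\|f\|_{\mathcal L_2}^2=\sum_lE\Big\{\sum_kf_{kl}\varphi_k^{(w)}(w)\Big\}^2\ge c\sum_{k,l} f_{kl}^2 .
$$

Therefore $\sum f_{kl}^2/b_{kl}=\sum f_{kl}^2+\lambda\|f\|_{\mathcal H}^2\le c^{-1}\|f\|_{\widetilde{\mathcal H}}^2$, and (4.1) follows from Cauchy–Schwarz. For the supremum bound, take $a_{kl}=\varphi_{kl}(w,s)$. The same argument with a single index applies to $\mathcal H_w$ and $\mathcal H_s$. ∎

**Proof of Lemma 1.** Both sides of (4.2) are continuous in $f$. By taking increasing finite-dimensional subspaces with dense union, we may assume that $\mathcal G$ is finite-dimensional.

Choose a basis that is orthonormal for the quadratic form $Pf^2+\lambda\|f\|_{\mathcal G}^2$, and let $v(t)$ be the vector of its values at $t$. The hypothesis says that $|v(t)|^2\le D$. Put

$$
X_i=N^{-1}v(t_i)v(t_i)^T,\qquad\Sigma=\sum_iEX_i,\qquad\Delta=\Sigma-\sum_iX_i .
$$

Then $0\preceq\Sigma\preceq I$, $\operatorname{tr}\Sigma\le D$ and $X_i^2\preceq(D/N)X_i$. Inequality (4.2) is equivalent to $\Delta\preceq I/2$.

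*First bound.* Independence gives $E\operatorname{tr}\Delta^2\le\sum_iE\operatorname{tr}X_i^2\le D^2/N$. Hence (4.2) fails with probability at most $4D^2/N$.

*Second bound.* Let $\theta=N/(16D)$. Symmetric matrices $A$ and $B$ satisfy

$$
\operatorname{tr}\{(A-B)(e^{\theta A}-e^{\theta B})\}\le\frac\theta2\operatorname{tr}\{(A-B)^2(e^{\theta A}+e^{\theta B})\}. \tag{S1.1}
$$

For scalars, this is the trapezoid bound for the integral of a convex function. In general, take orthonormal eigenvectors $\mathbf a_k$ of $A$ and $\mathbf b_l$ of $B$, with eigenvalues $\alpha_k$ and $\beta_l$. Since $\mathbf a_k^T(A-B)\mathbf b_l=(\alpha_k-\beta_l)\mathbf a_k^T\mathbf b_l$, each side of (S1.1) is the sum of its scalar versions at $(\alpha_k,\beta_l)$ with weights $(\mathbf a_k^T\mathbf b_l)^2$.

Let $g(x)=x(e^{\theta x}-1)\ge0$ and $G=E\operatorname{tr}g(\Delta)$. As $E\Delta=0$, we have $G=E\operatorname{tr}(\Delta e^{\theta\Delta})$. Let $\Delta_i$ be $\Delta$ with $X_i$ replaced by an independent copy $X_i'$. The pair $(\Delta,\Delta_i)$ is exchangeable and $\Delta-\Delta_i=X_i'-X_i$. Using (S1.1) and then $(X_i'-X_i)^2\preceq2X_i^2+2X_i'^2\preceq(2D/N)(X_i+X_i')$, we obtain

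$$
\begin{aligned}
G&=\sum_iE\operatorname{tr}\{(X_i'-X_i)e^{\theta\Delta}\}
=\frac12\sum_iE\operatorname{tr}\{(\Delta-\Delta_i)(e^{\theta\Delta}-e^{\theta\Delta_i})\}\\
&\le\frac\theta2\sum_iE\operatorname{tr}\{(X_i'-X_i)^2e^{\theta\Delta}\}
\le\frac1{16}E\operatorname{tr}\{(2\Sigma-\Delta)e^{\theta\Delta}\}
\le\frac18E\operatorname{tr}(\Sigma e^{\theta\Delta}).
\end{aligned}
$$

The last step uses $G\ge0$.

Considering $x\le1/4$ and $x>1/4$ separately shows that $e^{\theta x}\le e^{\theta/4}+4g(x)$ for all real $x$. Since $0\preceq\Sigma\preceq I$ and $\operatorname{tr}\Sigma\le D$, it follows that $G\le(De^{\theta/4}+4G)/8$. Thus $G\le De^{\theta/4}/4$.

If $\Delta\not\preceq I/2$, then $\operatorname{tr}g(\Delta)\ge(e^{\theta/2}-1)/2$. By Markov's inequality, this has probability at most $D/\{4\sinh(\theta/4)\}$. ∎

### S2. Proofs of Theorem 1 and Corollary 1

**Step 1: the design.** Every $f\in\mathcal H$ satisfies

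$$
\|f(\cdot,s)\|_{\mathcal H_w}^2\le\sum_k\frac{\{\sum_lf_{kl}\varphi_l^{(s)}(s)\}^2}{\tau_k^{(w)}}\le K_s(s,s)\|f\|_{\mathcal H}^2\le\kappa\|f\|_{\mathcal H}^2,
$$

and likewise $\|f(w,\cdot)\|_{\mathcal H_s}^2\le\kappa\|f\|_{\mathcal H}^2$. Put $Qf^2=n^{-1}\sum_i\int f(w_i,s)^2\,dP_s(s)$.

By Proposition 1, Lemma 1 applies to $\mathcal H_w$ and $w_1,\dots,w_n$ with $D=C_0d_w$. Apply its conclusion to each $f(\cdot,s)$ and integrate over $s$. Outside an event of probability at most $\psi(n,C_0d_w)$,

$$
\|f\|_{\mathcal L_2}^2\le2Qf^2+\kappa\lambda\|f\|_{\mathcal H}^2\quad\text{for all }f\in\mathcal H. \tag{S2.1}
$$

A second use of the lemma gives

$$
Qf^2\le2\|f\|_{nm}^2+\kappa\lambda\|f\|_{\mathcal H}^2\quad\text{for all }f\in\mathcal H, \tag{S2.2}
$$

as follows.

- In the common design, use the lemma on $\mathcal H_s$ and $s_1,\dots,s_m$ with $D=C_0d_s$. Apply its conclusion to each $f(w_i,\cdot)$ and average over $i$.
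- In the independent design, condition on covariates satisfying (S2.1). Proposition 1 then gives $\|f\|_{\sup}^2\le2\kappa C_0d\,(Qf^2+\lambda\|f\|_{\mathcal H}^2)$. Use the lemma on $\mathcal H$ and the $nm$ conditionally independent points $u_{ij}$, for which $P=Q$.

Let $\mathcal E$ be the event that (S2.1) and (S2.2) both hold. Its probability is as stated in the theorem, and on $\mathcal E$,

$$
\|f\|_{\widetilde{\mathcal H}}^2\le4\kappa\big(\|f\|_{nm}^2+\lambda\|f\|_{\mathcal H}^2\big)\quad\text{for all }f\in\mathcal H. \tag{S2.3}
$$

**Step 2: the normal equation.** Take $f=\widehat\mu-\mu_0$, and define

$$
\xi_{kl}=\frac1{nm}\sum_{i,j}\epsilon_{ij}\varphi_{kl}(u_{ij}),\qquad\Xi=\Big(c^{-1}\sum_{k,l}b_{kl}\xi_{kl}^2\Big)^{1/2}.
$$

The derivative of the criterion in (2.1) at $\widehat\mu$ in the direction $f$ vanishes. Together with (4.1), this gives

$$
\|f\|_{nm}^2+\lambda\|f\|_{\mathcal H}^2=\sum_{k,l}f_{kl}\xi_{kl}-\lambda\langle\mu_0,f\rangle_{\mathcal H}\le\big(\Xi+\sqrt\lambda\,\|\mu_0\|_{\mathcal H}\big)\|f\|_{\widetilde{\mathcal H}}.
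$$

By (S2.3), $\|f\|_{\widetilde{\mathcal H}}^2\le32\kappa^2(\Xi^2+\lambda\|\mu_0\|_{\mathcal H}^2)$ on $\mathcal E$.

**Step 3: the variance.** In $E\xi_{kl}^2$, the terms involving two different subjects vanish. There remain $nm$ diagonal terms and $nm(m-1)$ terms with $j\ne j'$. In either design,

$$
E\xi_{kl}^2\le\frac{\sigma^2C_\varphi^4}{nm}+\frac{r_{kl}}n,\qquad\text{and hence}\qquad E\,\Xi^2\le\frac{C_0\sigma^2d}{nm}+\frac R{cn}.
$$

This proves (4.5). Under (4.3) and (4.4), $\Pr(\mathcal E)\to1$, and Markov's inequality gives (1.2). ∎

**Proof of Corollary 1.** We have $r_{kl}=\bar r_l\,E\{\varphi_k^{(w)}(w)^2\}\ge c\,\bar r_l$, where $\bar r_l=E\{\varphi_l^{(s)}(s)r(s,s')\varphi_l^{(s)}(s')\}\ge0$. If $0<R<\infty$, some $\bar r_l$ is positive, so there are only finitely many $k$. In both cases of the corollary, $d_w$ is therefore bounded. The two failure probabilities in Theorem 1 are then $O(1/n)$ and $O\{d^2/(nm)\}$, and (4.5) gives (1.2). ∎

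### S3. Details of Examples 2–4

In Examples 2 and 3, let $x$ and $z$ be independent uniform signs, $K_x(x,\tilde x)=x\tilde x$ and $\mu_0=z\gamma(s)$. Let each $\epsilon_i$ be a standard normal variable, constant in $s$. Then $d_w\le2$, $d=2d_s$ and $R\le2$. The estimator has the form $z\widehat\gamma(s)+x\widehat\eta(s)$, where $\widehat\gamma$ lies in the span of the functions $K_s(s_j,\cdot)$. Moreover,

$$
\|\widehat\mu-\mu_0\|_{\widetilde{\mathcal H}}^2\ge\int_0^1(\widehat\gamma-\gamma)^2\,ds.
$$

**Example 2.** The kernel $\min(s,t)$ has eigenfunctions $\sqrt2\sin\{(l-\frac12)\pi s\}$ and eigenvalues $\{(l-\frac12)\pi\}^{-2}$. Its RKHS is a first-order Sobolev space containing $\gamma(s)=s^2$. Balls in this space have entropy $O(1/t)$ at scale $t$, so $J$ is finite.

Let $m\to\infty$ and $\lambda=m^{-6}$, so that $d\asymp m^3$. Choose $n\ge m^8$ growing fast enough for (1.3) to hold. The rate in (1.2) is then of order $m^{-6}$.

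However, $\widehat\gamma$ is affine on each of the $m+1$ intervals cut out by the locations. On an interval of length $a$, the squared $L_2$ distance from $s^2$ to the affine functions is $a^5/180$. By convexity, $\int(\widehat\gamma-\gamma)^2\ge(m+1)^{-4}/180$ for every data set.

**Example 3.** Put $\tau_l=4^{-l^2}$ and

$$
K_s(s,t)=\sum_{l\ge0}(\tau_l-\tau_{l+1})\,2^l\,1\{s\text{ and }t\text{ lie in the same dyadic interval of length }2^{-l}\}.
$$

The eigenfunctions are the Walsh functions, which take the values $\pm1$. The eigenvalue $\tau_l$ has multiplicity $2^{l-1}$ for $l\ge1$. Truncating at level $O(\sqrt{\log(1/t)})$ shows that balls have entropy $O(1/t)$, so $J$ is finite. Let $\gamma=\sum_{l\ge1}(2^{-l}\tau_l)^{1/2}\rho_l$, where $\rho_l$ is the $l$th Rademacher function. Then $\|\gamma\|_{\mathcal H_s}=1$.

Let $M=2^L\to\infty$, $\lambda=\tau_{L+2}$ and $m=\lfloor(M\log M)/2\rfloor$. Then $d_s\asymp M$ and $m\asymp d_s\log d_s$. Choose $n\ge1/\lambda$ growing fast enough for (1.3) to hold. The rate in (1.2) is of order $\lambda$.

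The number of dyadic intervals of length $1/M$ that contain no location has mean asymptotic to $\sqrt M$. Its variance is at most its mean, because the indicators of these events are negatively correlated. With probability tending to one, such an interval therefore exists. Every $K_s(s_j,\cdot)$ is constant on it, and so is $\widehat\gamma$. Projecting onto $\rho_{L+1}$ on this interval gives

$$
\int(\widehat\gamma-\gamma)^2\ge M^{-1}2^{-L-1}\tau_{L+1}=32M^2\lambda .
$$

**Example 4.** Let $K_s\equiv1$ and $\mu_0=0$, and let the $\epsilon_{ij}$ be independent standard normal variables. The locations then play no role. Let $x$ be uniform on the circle, $z=\sqrt2\cos x$, $\tau_k=e^{1-k^3}$ and

$$
K_w=\tau_0+2\sum_{k\ge1}\tau_k\cos k(x-\tilde x).
$$

The kernel $K_x=K_w-z\tilde z$ has the remaining trigonometric functions as eigenfunctions.

Take $n=2L+1$, $m=n^7$ and $\lambda=\tau_{L+1}$, so that $d\asymp n$. Truncating the Fourier series shows that a ball of radius $\lambda^{-1/2}$ has entropy $O[\{n^3+\log(1/t)\}^{4/3}]$. Thus $J=O(n^2)$, and both (1.3) and (4.4) hold.

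Here $\widehat\mu=F/\sqrt m$, where $F$ minimizes $n^{-1}\sum_i\{\zeta_i-F(x_i)\}^2+\lambda\|F\|_{\mathcal H}^2$ for independent standard normal $\zeta_i$. The trigonometric interpolant of degree $L$ is

$$
T=\sum_i\zeta_i\ell_i,\qquad\ell_i(x)=\prod_{j\ne i}\frac{\sin\{(x-x_j)/2\}}{\sin\{(x_i-x_j)/2\}}.
$$

The criterion at $T$, and hence at $F$, is at most $\delta^2:=e^{-3L^2}\|T\|_{\mathcal L_2}^2$. The part of $F$ above degree $L$ therefore has supremum norm $O(\delta)$. The remaining part differs from $T$ by $O(\sqrt n\,\delta)$ at each $x_i$. With probability tending to one, the $x_i$ are $n^{-3}$-separated, and then $\max_i\|\ell_i\|_{\sup}\le e^{O(n\log n)}$. It follows that $\|F-T\|_{\mathcal L_2}/\|T\|_{\mathcal L_2}\to0$ in probability.

Finally,

$$
\log|\ell_1(x_1+\pi)|=\sum_{j\ge2}\log|\cot\{(x_1-x_j)/2\}|
$$

is a sum of independent, identically distributed symmetric variables with finite positive variance. By the central limit theorem, it exceeds $\sqrt n$ with probability bounded away from zero. Given the covariates, $T(x_1+\pi)$ is centered normal with variance at least $\ell_1(x_1+\pi)^2$. Since $\|T\|_{\mathcal L_2}^2\ge\|T\|_{\sup}^2/n$, we conclude that

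$$
\|\widehat\mu-\mu_0\|_{\mathcal L_2}^2\ge\frac{e^{2\sqrt n}}{4n^8}
$$

with probability bounded away from zero. The right side tends to infinity.
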